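# Time Series Model Selection and the Price of Discrepancy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Several stable algorithms are trained on all of a time series, and the same series must then be used to choose among the resulting models. We ask what non-stationarity costs in this problem when no mixing is assumed. For algorithms with stability coefficient $1/T$, the cost is known to be at most linear in the discrepancy if the observations are independent. We prove that for general processes it is the square root of the discrepancy, and we attain this rate with a rule that never estimates the discrepancy. More generally, we determine the minimax excess error, up to absolute constants, for time-varying stability coefficients and every downward-closed convex constraint on the per-step discrepancies. When each step has discrepancy at most $\Delta$, we also find the exact leading constant: the minimax error is asymptotically $2\Delta, 6\Delta, 10\Delta,\ldots$, with transitions at explicit powers of the stability coefficient.

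**Keywords:** time series prediction, model selection, stability, discrepancy, minimax bounds, non-stationary, non-mixing.

## 1. Introduction

A model used to forecast demand, prices or weather is normally fitted on every available observation, since the latest ones are often the most relevant. Nothing is then left on which to compare it with its competitors. Two lines of work bear on whether the training data can be reused for this comparison.

The first is the theory of uniform stability (Bousquet and Elisseeff, 2002). For independent data, the training error of a stable algorithm is close to its average risk, and sharp bounds are known (Bousquet et al., 2020; Nguyen-Cung and Nguyen, 2026). Extensions to time series rely on dependence that decays with distance, as do analyses of validation schemes that leave gaps between training and test points (Mohri and Rostamizadeh, 2010; Nakul et al., 2026; Li, 2026).

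The second replaces stationarity and mixing by a *discrepancy* between past and future conditional risks (Kuznetsov and Mohri, 2015). Kuznetsov and Mohri (2016) extended this discrepancy to sequences of hypotheses and proposed using it to select among stable models trained on the whole series. Their guarantees for this task are linear in the discrepancy. However, they rest on a training-error bound, their Lemma 4, which fails for general processes (see Appendix A).

Could a different selection rule restore a guarantee linear in the discrepancy? If not, what is the true dependence, and how does it vary with the way non-stationarity is distributed over time? To our knowledge, these questions have not been studied. We answer them with matching upper and lower bounds.

The simplest case is that of $N$ algorithms with stability coefficient $1/T$, confidence $1-\delta$, and uniformly weighted discrepancy at most $\Delta\le 1$. Let $m=\log(N/\delta)\le T$. For independent observations, the concentration inequalities cited above, which do not require identical distributions, give excess error $2\Delta+O(\sqrt{m/T})$. For general processes, we show that the minimax excess error is
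$$\Theta\big(\sqrt{\Delta}+\sqrt{m/T}\big).$$
Thus dependence costs only a constant factor when $\Delta=0$, but it makes non-stationarity polynomially more expensive. Our general theorem expresses the minimax error through an explicit convex program. For uniformly bounded discrepancies, the extra cost is a multiplier that grows to order $\log\log T$. Under gradual drift, the classical rate survives.

Several of our tools have antecedents. Evaluating two successive iterates on one fresh point is the variance-reduction device of Cutkosky and Orabona (2019). The closest estimator to ours is that of Pardeshi et al. (2025), who use this device to track the loss of a stable learner, with guarantees for i.i.d. data. We compare iterates separated by a tunable lag, which is what controls the effect of the discrepancy. Staněk (2021) uses signed validation weights for stationary series. Han et al. (2024) adapt to unknown drift for fixed models and independent data, and our adaptation step, like theirs, descends from Lepski (1990). The duality in Theorem 4 follows Donoho (1994) and Juditsky and Nemirovski (2009). Theorem 7 combines multilevel differences (Giles, 2008) with a grid of the kind used for batched bandits (Perchet et al., 2016). Our lower bound exploits coordinates that vanish on all previous observations, as in Shalev-Shwartz et al. (2010).

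Section 2 defines the problem. Section 3 gives the selection rule, the lower bound and the general characterization. Section 4 applies them to three models of non-stationarity.

## 2. Learning scenario

Let $Z_1,\ldots,Z_{T+1}$ be a process with values in a standard Borel space $\mathcal Z$. The learner observes $\mathbf Z_1^T$. Let $P_t$ be the conditional law of $Z_t$ given $\mathbf Z_1^{t-1}$. For a function $g$, which may depend on the sample, write $P_tg=\int g(z)P_t(dz)$. Given a hypothesis set $H$ and a loss $L\colon H\times\mathcal Z\to[0,1]$, the path-dependent error is $\mathcal L_t(h)=P_tL(h,\cdot)$. All functions and suprema are assumed measurable.

For $\mathbf q$ in the simplex, the discrepancy is
$$\operatorname{disc}(\mathbf q)=\sup_{h_1,\ldots,h_T\in H}\Big|\sum_{t=1}^Tq_t\big(\mathcal L_{T+1}(h_t)-\mathcal L_t(h_t)\big)\Big|.$$
This is the definition of Kuznetsov and Mohri (2016), with all sequences allowed and the index shifted so that only observed points receive weight. We also use the per-step discrepancies
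$$d_t=\tfrac12\sup_{h\in H}(\mathcal L_{T+1}-\mathcal L_t)(h)+\tfrac12\sup_{h\in H}(\mathcal L_t-\mathcal L_{T+1})(h)\in[0,1].$$
These quantities are random, and they satisfy $\mathbf q\cdot\mathbf d\le\operatorname{disc}(\mathbf q)$.

An algorithm $\mathcal A\colon\mathcal Z^T\to H$ is *$\boldsymbol\beta$-stable* if replacing its $t$th input changes $L(\mathcal A(\cdot),z)$ by at most $\beta_t$, for every sample and every $z$. For example, $\mathbf q$-weighted regularized risk minimization with a convex Lipschitz loss has $\boldsymbol\beta=\kappa\mathbf q$, where $\kappa$ is inversely proportional to the regularization parameter. We assume that $\boldsymbol\beta$ is known, that $\beta_t>0$, and that $\sum_t\beta_t\ge1$. For the upper bounds, the last two conditions can be met by increasing the coefficients. Define
$$\tau_t=\Big(1-\sum_{s>t}\beta_s\Big)_+,\qquad p_t=\tau_t-\tau_{t-1}.$$
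Then $\tau_0=0$, $\tau_T=1$, and $\mathbf p$ lies in the simplex. Moreover, $p_t\le\beta_t$, with equality whenever $\tau_{t-1}>0$. If all coefficients equal $\beta\in[1/T,1]$, then $\beta/2\le\|\mathbf p\|_2^2\le\beta$.

Given $\boldsymbol\beta$-stable algorithms $\mathcal A_1,\ldots,\mathcal A_N$, a selection rule maps the sample to an index $\hat n$, possibly at random. Its excess error is
$$\operatorname{Exc}=\mathcal L_{T+1}(\mathcal A_{\hat n}(\mathbf Z_1^T))-\min_n\mathcal L_{T+1}(\mathcal A_n(\mathbf Z_1^T)).$$
Throughout, $N\ge2$, $0<\delta\le1/8$, and $m=\log(N/\delta)\ge\log16$.

Consider a constraint on the process, such as $\operatorname{disc}(\mathbf q)\le\Delta$. Its *minimax excess error* $\epsilon^*$ is the infimum of the numbers $\epsilon$ with the following property. For every choice of $\mathcal Z,H,L$ and of the $N$ algorithms, some rule has $\mathbb P(\operatorname{Exc}>\epsilon)\le\delta$ under all processes that satisfy the constraint almost surely.

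We use the Azuma–Hoeffding inequality in the following form. If $g_t$ is determined by $\mathbf Z_1^{t-1}$ and $|g_t|\le c_t$ for constants $c_t$, then
$$\mathbb P\Big(\sum_t\big(P_tg_t-g_t(Z_t)\big)>u\Big)\le\exp\Big(-\frac{u^2}{2\|\mathbf c\|_2^2}\Big).\tag{1}$$

## 3. Theory

We first give a guarantee that holds for every process (Section 3.1). We then construct hard instances (Section 3.2) and show that they determine the minimax error in general (Section 3.3).

### 3.1. Lagged validation

Fix $z^\circ\in\mathcal Z$ and let $h_{n,s}=\mathcal A_n(Z_1,\ldots,Z_s,z^\circ,\ldots,z^\circ)$. For a pair $(n,n')$, which we often omit from the notation, put
$$\ell_s=\tfrac12\big(L(h_{n,s},\cdot)-L(h_{n',s},\cdot)\big),\qquad\Gamma_{n,n'}=P_{T+1}\ell_T.$$
Then $\operatorname{Exc}=2\max_{n'}\Gamma_{\hat n,n'}$. We also have $|\ell_s|\le\frac12$, $|\ell_s-\ell_{s-1}|\le\beta_s$ and $|(P_{T+1}-P_t)\ell_s|\le d_t$.

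Set $G_{\tau_s}=\tau_s\ell_s$. Extend $G_\tau$ to $\tau\in[0,1]$ by linear interpolation, and let $G_\tau=0$ for $\tau<0$. Since
$$|G_{\tau_s}-G_{\tau_{s-1}}|\le p_s/2+\tau_{s-1}\beta_s\le\tfrac32p_s,$$
this path of functions has three properties:

- $G_1=\ell_T$, and $\tau\mapsto G_\tau(z)$ is $\frac32$-Lipschitz for each $z$;
- for $\tau\le\tau_{t-1}$, the function $G_\tau$ is determined by $\mathbf Z_1^{t-1}$;
- $|(P_{T+1}-P_t)G_\tau|\le d_t$ for all $\tau$ and $t$.

Our estimator uses each observation to compare the current point of the path with the point a lag $r$ behind it:
$$\widehat\Gamma(r)=\sum_{t=1}^T\frac{p_t}{r}\big(G_{\tau_{t-1}}(Z_t)-G_{\tau_{t-1}-r}(Z_t)\big).$$

**Lemma 1** *Let $r\ge r_0:=\|\mathbf p\|_2\sqrt m$. For any process, with probability at least $1-2\exp(-2r^2/\|\mathbf p\|_2^2)$,*
$$|\widehat\Gamma(r)-\Gamma|\le5r+\frac{2\,\mathbf p\cdot\mathbf d}{r}.$$

**Proof** The $t$th summand is bounded by $\frac32p_t$. By (1), with the stated probability, replacing evaluation at $Z_t$ by integration against $P_t$ changes the sum by at most $3r$. Replacing $P_t$ by $P_{T+1}$ changes it by at most $2\,\mathbf p\cdot\mathbf d/r$ more. What remains is $\sum_tp_t\psi(\tau_{t-1})$, where
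$$F(\tau)=P_{T+1}G_\tau,\qquad\psi(\tau)=\frac{F(\tau)-F(\tau-r)}r.$$
Since $\psi$ is $(3/r)$-Lipschitz, this Riemann sum is within $3\|\mathbf p\|_2^2/(2r)\le r$ of
$$\int_0^1\psi=\frac1r\int_{1-r}^1F.$$
The right-hand side is within $3r/4$ of $F(1)=\Gamma$. ■

The best lag depends on the discrepancy, but it need not be known. Let $r_i=2^ir_0$ for $i=0,\ldots,I$, where $I$ is the first index with $r_I\ge1$. For the pair $(n,1)$, form the intervals
$$J_i=[\widehat\Gamma(r_i)-5r_i,\ \widehat\Gamma(r_i)+5r_i].$$
Project the number $0$ successively onto $J_0,J_1,\ldots,J_I$, and call the result the score of $n$. *Lagged validation* selects an index of smallest score.

**Theorem 2** *For any process, with probability at least $1-\delta$, lagged validation satisfies*
$$\operatorname{Exc}\le52\sqrt{\mathbf p\cdot\mathbf d}+40\|\mathbf p\|_2\sqrt m\le52\sqrt{\operatorname{disc}(\mathbf p)}+40\|\mathbf p\|_2\sqrt{\log\frac N\delta}.$$

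**Proof** The bound of Lemma 1 holds for all $n$ and $i$, except with probability at most $2N\sum_ie^{-2\cdot4^im}\le4Ne^{-2m}\le\delta$. Work on this event and let $S=\mathbf p\cdot\mathbf d\le1$.

The distance from $\Gamma$ to $J_i$ is at most $2S/r_i$. Hence the error just after projecting onto $J_i$ is at most $10r_i+2S/r_i$. The projection of a number onto an interval lies between that number and any point of the interval. A later projection onto $J_k$ therefore leaves an error no larger than the maximum of the previous error and $2S/r_k\le2S/r_i$. It follows that the final error is at most $\min_i(10r_i+2S/r_i)$.

Take the first $i$ with $r_i\ge\sqrt S/3$. Then $r_i\le\max(r_0,2\sqrt S/3)$, so the score of each $n$ is within $10r_0+13\sqrt S$ of $\Gamma_{n,1}$. Finally, $\operatorname{Exc}=2(\Gamma_{\hat n,1}-\min_n\Gamma_{n,1})$ is at most four times this error. ■

For constant $\beta$ and average per-step discrepancy $\Delta$, holding out the last $k$ points gives a bound of order $T\Delta/k+\beta k+\sqrt{m/k}$. That bound is never below order $(\beta m)^{1/3}$. Theorem 2 gives order $\sqrt{\beta(T\Delta+m)}$ without knowledge of $\Delta$.

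### 3.2. Lower bounds

In our hard instances, observation $s$ adds to each model a component whose quality has magnitude proportional to $x_s$ and unknown sign. Earlier observations say almost nothing about this sign. A later observation $t$ reveals it with strength $\theta_t$, and non-stationarity conceals any quality in excess of $\theta_t$. For $\mathbf x,\boldsymbol\theta\in[0,1]^T$, the amount concealed is
$$e_t(\mathbf x,\boldsymbol\theta)=\sum_{s<t}p_s(x_s-\theta_t)_+.$$

**Lemma 3** *Let $\mathbf x,\boldsymbol\theta\in[0,1]^T$ with $\|\boldsymbol\theta\|_2^2\le m/9$, and let $c\in[0,1/4]$. There are $\mathcal Z,H,L$ and $N$ $\boldsymbol\beta$-stable algorithms with the following property. For every selection rule, there is a process such that*
$$\sup_{h\in H}|\mathcal L_{T+1}(h)-\mathcal L_t(h)|\le\max\{c,\ e_t(\mathbf x,\boldsymbol\theta)/8-c\}\quad\text{for all }t\le T$$
*almost surely, and $\operatorname{Exc}\ge\mathbf p\cdot\mathbf x/4-2c$ with probability greater than $\delta$.*

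**Proof** We may assume that $\mathbf p\cdot\mathbf x/4>2c$.

*The algorithms.* Let $K$ be a large integer. The features of level $s\in[T]$ are the pairs $\phi=(a,i)\in\Phi_s=\{0,1\}^s\times[K]$. A *group* consists of the $K$ features that share a string $a$. For each $n\in[N]$, a point $z$ specifies a value $V(n,\phi)\in[-1,1]$ for every feature, an offset $O(n)\in[-\frac14,\frac14]$, and one feature $\pi(n)$, called its pointer.

A hypothesis is a tuple $h=(n,\phi_1,\ldots,\phi_T)$ with $\phi_s\in\Phi_s$, and its loss is
$$L(h,z)=\frac12+O(n)+\frac14\sum_sp_sV(n,\phi_s)\in[0,1].$$
Algorithm $\mathcal A_n$ returns the tuple with first entry $n$ in which $\phi_s$ is the pointer $\pi(n)$ of the $s$th input. If that pointer is not in $\Phi_s$, it uses a fixed default. Replacing the $s$th input changes the loss by at most $p_s/2\le\beta_s$.

*The processes.* A process is indexed by $n^*\in[N]$ and by signs $\zeta(n,\phi)\in\{\pm1\}$ such that, for each $n$, every group contains both signs. Let $\sigma_{n^*}=-1$ and $\sigma_n=1$ for $n\ne n^*$. At each time $t\le T$, using fresh independent randomness, draw:

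- a fair bit $B_t$;
- for each $n$, a sign $\xi_t(n)$ with mean $\sigma_n\theta_t/2$;
- for each $n$, the pointer $\pi_t(n)$, uniformly among the features $\phi=(\mathbf B_1^t,i)$ with $\zeta(n,\phi)=\sigma_n$.

The offsets of $Z_t$ are zero. For $\phi=(a,i)\in\Phi_s$, with the convention $0/0=0$, its values are
$$V_t(n,\phi)=\begin{cases}\zeta(n,\phi)\,x_s\,1_{a_t\ne B_t}&\text{if }s\ge t,\\ \xi_t(n)\min(x_s,\theta_t)/\theta_t&\text{if }s<t\text{ and }\phi=\pi_s(n),\\ \zeta(n,\phi)\,x_s/2&\text{otherwise.}\end{cases}$$
The point $Z_{T+1}$ has values $\zeta(n,\phi)x_s/2$, offsets $-\sigma_nc$, and arbitrary fixed pointers.

*Discrepancy and excess error.* Given the past, $V_t(n,\phi)$ has mean $\zeta(n,\phi)x_s/2$, unless $s<t$ and $\phi=\pi_s(n)$. In that case $\zeta(n,\phi)=\sigma_n$ and the mean is $\sigma_n\min(x_s,\theta_t)/2$. Therefore
$$\mathcal L_{T+1}(h)-\mathcal L_t(h)=\sigma_n\Big(-c+\frac18\sum_{s<t:\ \phi_s=\pi_s(n)}p_s(x_s-\theta_t)_+\Big),$$
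which proves the discrepancy bound. The model returned by $\mathcal A_n$ has error $\frac12+\sigma_n(\mathbf p\cdot\mathbf x/8-c)$. Selecting any $n\ne n^*$ thus costs exactly $\mathbf p\cdot\mathbf x/4-2c$.

*Information in the sample.* Draw $\zeta$ uniformly among the permitted arrays. Let $W$ consist of the bits, the pointers, and all signs $\zeta(n,\phi)$ with $\phi\notin\{\pi_1(n),\ldots,\pi_T(n)\}$. Since $V_t(n,\pi_s(n))=0$ for every $t\le s$, the sample is a function of $(W,\xi)$, and this function does not depend on $n^*$. Moreover, $W$ and $\xi$ are independent.

Given the bits, the groups are independent, and only the $NT$ groups containing a pointer contribute a law that depends on $n^*$. In such a group, $W$ records an index in $[K]$ and $K-1$ signs. Suppose that $k$ of these signs equal $\sigma_n$. The density of this record with respect to the uniform law on $[K]\times\{\pm1\}^{K-1}$ is
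$$\frac{K2^{K-1}}{(2^K-2)(k+1)}\,1_{k<K-1}.$$
Under the uniform law, this tends to $1$ in probability as $K\to\infty$, so the total variation distance tends to $0$. Fix $K$ so large that the law of $W$ is within $\delta/2$ of a law $Q$ that does not depend on $n^*$. Let $Q_{n^*}$ be the product of $Q$, the law of $\xi$, and the law of the rule's internal randomness.

Suppose that the rule selects $n^*$ with probability at least $1-\delta$ under every process above. Averaging over $\zeta$ gives $Q_n(\hat n\ne n)\le3\delta/2\le3/16$ for all $n$. In particular, some $n\ne1$ satisfies
$$Q_1(\hat n=n)\le\frac{3\delta}{2(N-1)}\le3e^{-m}.$$
The $\chi^2$ divergence between signs with means $\theta/2$ and $-\theta/2$ is $\theta^2/(1-\theta^2/4)\le4\theta^2/3$. The laws $Q_n$ and $Q_1$ differ only in two signs at each time. By the Cauchy–Schwarz inequality,
$$(13/16)^2\le Q_n(\hat n=n)^2\le e^{8\|\boldsymbol\theta\|_2^2/3}\,Q_1(\hat n=n)\le3e^{-2m/3}<1/2,$$
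which is a contradiction. ■

### 3.3. General discrepancy constraints

Let $D\subseteq[0,1]^T$ be nonempty, closed, convex and downward closed. The last condition means that $\mathbf d\in D$ and $0\le\mathbf d'\le\mathbf d$ imply $\mathbf d'\in D$. Define
$$\omega(D)=\max\big\{\mathbf p\cdot\mathbf x:\ \mathbf x,\boldsymbol\theta\in[0,1]^T,\ \|\boldsymbol\theta\|_2^2\le m,\ \mathbf e(\mathbf x,\boldsymbol\theta)\in D\big\}.$$
This is a convex program in $2T$ variables. The next theorem shows that the instances of Lemma 3 are always the hardest ones, up to constants.

**Theorem 4** *For every $\boldsymbol\beta$ and $D$ as above, the minimax excess error under the constraint $\mathbf d\in D$ satisfies*
$$\omega(D)/12\le\epsilon^*\le12\,\omega(D).$$

The proof is in Appendix B. The rule achieving the upper bound scores model $n$ by a signed linear combination of the forward losses $L(h_{n,s},Z_t)$, $s<t$. Its coefficients depend only on $\boldsymbol\beta$, $D$ and $m$.

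## 4. Applications

We now determine the minimax error under three kinds of non-stationarity. Proofs not given here are in Appendix B.

### 4.1. Weighted Discrepancy

Our first application is the scenario of Kuznetsov and Mohri (2016), with weights that are uniform or favor recent observations.

**Corollary 5** *Let $\mathbf q$ be in the simplex with $0<q_1\le\cdots\le q_T$, let $\boldsymbol\beta=\kappa\mathbf q$ with $\kappa\ge1$, and assume that $m\le9\|\mathbf p\|_2^2/\|\mathbf p\|_\infty^2$. Under the constraint $\operatorname{disc}(\mathbf q)\le\Delta$,*
$$\max\Big\{\min\Big(\frac14,\sqrt{\kappa\Delta}\Big),\ \frac{\|\mathbf p\|_2\sqrt m}{12}\Big\}\le\epsilon^*\le52\sqrt{\kappa\Delta}+40\|\mathbf p\|_2\sqrt m.$$

**Proof** The upper bound follows from Theorem 2, since $\mathbf p\cdot\mathbf d\le\kappa\operatorname{disc}(\mathbf q)$.

For the first lower bound, let $r=\min(1,4\sqrt{\kappa\Delta})$ and choose $\mathbf x\in[0,1]^T$ with $\sum_{s\le t}p_sx_s=(\tau_t-1+r)_+$ for all $t$. Apply Lemma 3 with $\boldsymbol\theta=0$ and $c=0$. The resulting excess error is $r/4$. Since $q_t=p_t/\kappa$ whenever $\tau_{t-1}>0$,
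$$\operatorname{disc}(\mathbf q)\le\frac1{8\kappa}\sum_tp_t(\tau_{t-1}-1+r)_+\le\frac{r^2}{16\kappa}\le\Delta.$$

For the second, take $c=0$ and $\mathbf x=\boldsymbol\theta=\sqrt m\,\mathbf p/(3\|\mathbf p\|_2)$. This vector lies in $[0,1]^T$ and is nondecreasing, so $\mathbf e(\mathbf x,\boldsymbol\theta)=0$. ■

For $\kappa=1$, the rate is $\sqrt\Delta+\|\mathbf q\|_2\sqrt m$. For uniform weights and a constant coefficient $\beta\in[1/T,1/m]$, it is
$$\epsilon^*\asymp\min\Big\{1,\sqrt{\beta\,(T\Delta+m)}\Big\}.$$

The supremum over *sequences* in the definition of the discrepancy is essential. The earlier discrepancy of Kuznetsov and Mohri (2015), which allows only constant sequences, does not permit consistent selection.

**Proposition 6** *Let $T$ be even and $\beta_t=\beta\ge1/T$. Under the constraint that $\mathcal L_{T+1}(h)=\frac1T\sum_{t=1}^T\mathcal L_t(h)$ for all $h\in H$, we have $\epsilon^*\ge1/16$.*

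### 4.2. Uniformly Bounded Discrepancy

The square root in Corollary 5 comes from discrepancy concentrated at the end of the sample. Suppose instead that $d_t\le\Delta$ for every $t$. For models fixed in advance, this costs at most $2\Delta$. For models trained on the sample, the multiplier depends on the size of $\Delta$. Let
$$\alpha_j=\frac{2^j-1}{2^{j+1}-1},\qquad\text{so that}\qquad(\alpha_0,\alpha_1,\alpha_2,\alpha_3,\ldots)=\Big(0,\frac13,\frac37,\frac7{15},\ldots\Big).$$

**Theorem 7** *Let $\beta_t=\beta\ge1/T$ and $b=\beta m\le1/4$. Under the constraint $\max_td_t\le\Delta$, for every integer $j\ge1$,*
$$\epsilon^*\le(4j-2)\Delta+18\,b^{\alpha_j}.$$
*If in addition $b\le4^{1-2^j}$, then*
$$\epsilon^*\ge(4j-2)\min\{\Delta,\ b^{\alpha_{j-1}}/300\}.$$

In particular, if $\Delta=b^\alpha$ with $\alpha_{j-1}<\alpha<\alpha_j$, then
$$\epsilon^*/\Delta\longrightarrow4j-2\qquad\text{as }b\to0.$$
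The optimal multiplier jumps from $2$ to $6$ at $\alpha=1/3$, from $6$ to $10$ at $\alpha=3/7$, and so on.

At $\Delta=\sqrt b$, take the largest $j$ with $b\le4^{1-2^j}$. Then $j\asymp\log\log(1/b)$, $b^{\alpha_j}\le2\sqrt b$ and $b^{\alpha_{j-1}}\ge\sqrt b$. The two bounds give $\epsilon^*\asymp\sqrt b\,\log\log(1/b)$.

### 4.3. Gradual Drift

If the discrepancy shrinks linearly as the forecast time approaches, the costs of drift and of data reuse simply add.

**Corollary 8** *Let $\beta_t=\beta\in[1/T,1/m]$ and $0<\gamma\le1/m$. Under the constraint $d_t\le\gamma(T+1-t)$ for all $t$,*
$$\epsilon^*\asymp(\gamma m)^{1/3}+\sqrt{\beta m}.$$

The first term is the cube-root rate familiar from independent drifting data (Barve and Long, 1997).

## 5. Conclusion

Stable models can be selected on the series used to train them, without mixing and without an estimate of the discrepancy. The cost of non-stationarity is given by the convex program $\omega$. It is a square root under a weighted constraint, a sequence of increasing multipliers under a uniform constraint, and the classical rate under gradual drift. Our lower bounds concern the worst stable algorithms and use exponentially many features, so particular algorithms or small hypothesis sets may admit better guarantees.

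## Appendix A. Training Error

For uniform weights $\mathbf u$ and a single $\beta$-stable algorithm, Lemma 4 of Kuznetsov and Mohri (2016) asserts that the path-dependent error exceeds the training error by at most $\beta+\operatorname{disc}(\mathbf u)+O(\sqrt{\log(1/\delta)/T})$. The variables treated as martingale differences in its proof depend on later observations. The following example, built on the autoregression of Andrews (1984), shows that the statement fails. It does not affect the results of that paper for adapted hypotheses.

**Proposition 9** *There are a stationary process with zero discrepancy and a $(1/T)$-stable algorithm whose output almost surely has path-dependent error $1/2$ and training error $1/4+1/(4T)$.*

**Proof** Let $(Y_t)_{t\in\mathbb Z}$ be independent fair bits, let $X_t=\sum_{k\ge1}2^{-k}Y_{t-k}$, and let $Z_t=(X_t,Y_t)$. Use the loss $|h(x)-y|$ for $h\colon[0,1]\to[0,1]$. Then $\mathcal L_t(h)=1/2$ for all $t$ and $h$.

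If $2^kx'\bmod1=x$ for some $k\ge1$, let $\varphi(x',x)$ be the $k$th binary digit of $x'$ for the least such $k$. Otherwise, let $\varphi(x',x)=1/2$. The algorithm returns $h(x)=\frac1T\sum_{s=1}^T\varphi(X_s,x)$, and it is $(1/T)$-stable.

Almost surely, the $X_t$ are distinct and not dyadic, and $2^kX_s\bmod1=X_{s-k}$. Thus $\varphi(X_s,X_t)$ equals $Y_t$ for $s>t$ and $1/2$ for $s\le t$. It follows that $L(h,Z_t)=t/(2T)$ for $t\in[T]$, and averaging gives the claim. ■

## Appendix B. Proofs

Two of the proofs use a statistic $S_{n,n'}$ that is linear in $(\ell_s)_s$. For such a statistic, $S_{n,n'}=S_{n,1}-S_{n',1}$. Selecting $\hat n$ to minimize $S_{n,1}$ therefore ensures that
$$S_{\hat n,n'}\le0\quad\text{for all }n'.\tag{2}$$
We apply (1) with $u=2\sqrt m\|\mathbf c\|_2$. The deviation is then at most $u$ for all ordered pairs simultaneously, except with probability at most $N^2e^{-2m}\le\delta$.

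**Proof of Theorem 4** For the lower bound, take a maximizer $(\mathbf x,\boldsymbol\theta)$ and apply Lemma 3 to $(\mathbf x/3,\boldsymbol\theta/3)$ with $c=0$.

For the upper bound, consider pairs $(\mathbf x,\mu)$ with $\mathbf x\in[-1,1]^T$ and $\mu=(\mu_{t,s})_{1\le s<t\le T}$ having entries in $[-1,1]$. Let $\mathcal C$ be the set of such pairs for which some $\mathbf d\in D$ satisfies
$$\sum_{s=k}^{t-1}p_s(x_s-\mu_{t,s})\le2d_t\quad\text{for all }1\le k<t\le T.\tag{3}$$
This set is compact and convex, and it contains $0$. Write $\mu_t=(\mu_{t,s})_{s<t}$ and use the dual norms
$$\|\mu\|=\Big(\sum_t\|\mu_t\|_\infty^2\Big)^{1/2},\qquad\|w\|_*=\Big(\sum_t\|w_t\|_1^2\Big)^{1/2}.$$

*Step 1: if $(\mathbf x,\mu)\in\mathcal C$ and $\|\mu\|\le\sqrt m$, then $\mathbf p\cdot\mathbf x\le2\omega(D)$.* Let $\theta_t=\|\mu_t\|_\infty$, with $\theta_1=0$. Let $f$ be the piecewise linear function on $[0,1]$ with $f(\tau_t)=\sum_{s\le t}p_sx_s$, and let $\check f$ be its greatest convex minorant. The two functions agree at $0$, at $1$, and wherever the slope of $\check f$ changes. Let $\bar x_s\in[-1,1]$ be the slope of $\check f$ on $[\tau_{s-1},\tau_s]$, with $\bar x_s=0$ if $p_s=0$. Then $\mathbf p\cdot\bar{\mathbf x}=\mathbf p\cdot\mathbf x$.

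Fix $t$. If no $s<t$ has $\bar x_s>\theta_t$, then $e_t(\bar{\mathbf x}_+,\boldsymbol\theta)=0$. Otherwise, let $k$ be the first such index. Then $\check f(\tau_{k-1})=f(\tau_{k-1})$, and all later slopes also exceed $\theta_t$. Using $\check f\le f$ and (3), we obtain
$$e_t(\bar{\mathbf x}_+,\boldsymbol\theta)=\check f(\tau_{t-1})-\check f(\tau_{k-1})-\theta_t(\tau_{t-1}-\tau_{k-1})\le\sum_{s=k}^{t-1}p_s(x_s-\theta_t)\le2d_t.$$
Thus $(\bar{\mathbf x}_+/2,\boldsymbol\theta/2)$ is feasible for $\omega(D)$, which proves the claim.

*Step 2: choice of weights.* Define
$$\Psi(w)=\max_{(\mathbf x,\mu)\in\mathcal C}\big(\mathbf p\cdot\mathbf x-\langle w,\mu\rangle\big)\ge0.$$
By Sion's (1958) theorem, the infimum and maximum of a continuous convex–concave function on convex sets can be exchanged when the maximum is over a compact set. Together with Step 1, this gives
$$\inf_w\big(\Psi(w)+\sqrt m\|w\|_*\big)=\max\{\mathbf p\cdot\mathbf x:(\mathbf x,\mu)\in\mathcal C,\ \|\mu\|\le\sqrt m\}\le2\omega(D).$$
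Fix $\eta>0$ and choose $w$ with objective value at most $2\omega(D)+\eta$.

*Step 3: the rule.* Let $U_s=2(G_{\tau_s}-G_{\tau_{s-1}})/(3p_s)$, with $U_s=0$ if $p_s=0$. Then $|U_s|\le1$, the function $U_s$ is determined by $\mathbf Z_1^s$, and $\ell_T=\frac32\sum_sp_sU_s$. Use the statistic
$$S_{n,n'}=\sum_t\sum_{s<t}w_{t,s}U_s(Z_t).$$
Put $x_s=P_{T+1}U_s$ and $\mu_{t,s}=P_tU_s$. The left-hand side of (3) equals
$$\tfrac23(P_{T+1}-P_t)(G_{\tau_{t-1}}-G_{\tau_{k-1}})\le2d_t,$$
so $(\mathbf x,\mu)\in\mathcal C$ almost surely. By (1), with probability at least $1-\delta$, every pair satisfies $\langle w,\mu\rangle\le S_{n,n'}+2\sqrt m\|w\|_*$. For the pairs $(\hat n,n')$, inequality (2) then gives
$$2\Gamma_{\hat n,n'}=3\,\mathbf p\cdot\mathbf x\le3\big(\Psi(w)+2\sqrt m\|w\|_*\big)\le12\,\omega(D)+6\eta.$$
Since $\eta$ is arbitrary, the theorem follows. ■

**Proof of Proposition 6** Use the algorithms, signs, bits and pointers of Lemma 3. For features $\phi=(a,i)$ of level $s>T/2$, set
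$$V_t(n,\phi)=\begin{cases}\zeta(n,\phi)1_{a_t\ne B_t}&\text{if }t\le T/2,\\0&\text{if }T/2<t\le T,\\\zeta(n,\phi)/4&\text{if }t=T+1.\end{cases}$$
Set all other values and all offsets to zero. For each feature, the conditional means at times $1,\ldots,T$ average to its value at time $T+1$, so the constraint holds. The sample is a function of $W$ alone, and the testing argument of Lemma 3 applies with $\boldsymbol\theta=0$. A wrong selection costs $\frac18\sum_{s>T/2}p_s\ge\frac1{16}$. ■

**Proof of Theorem 7** *Upper bound.* Let $\eta=b^{1/(2^{j+1}-1)}$, so that $\eta^{2^j-1}=\sqrt{b/\eta}=b^{\alpha_j}$. Put
$$r_i=4^{-i}\eta^{2^i-1}\quad(0\le i\le j),\qquad k_i=\lceil r_i/\beta\rceil\quad(1\le i\le j).$$
Then $T\ge k_1\ge\cdots\ge k_j\ge1$. With $g_0=0$ and $g_i=\ell_{T-k_i}$, use the statistic
$$S_{n,n'}=\sum_{i=1}^j\frac1{k_i}\sum_{t=T-k_i+1}^T(g_i-g_{i-1})(Z_t).$$
We have $|g_1|\le r_0$, and $|g_i-g_{i-1}|\le\beta(k_{i-1}-1)\le r_{i-1}$ for $i\ge2$. Collect the terms by $t$. By the triangle inequality, their bounds $c_t$ in (1) satisfy
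$$\|\mathbf c\|_2\le\sum_{i=1}^j\frac{r_{i-1}}{\sqrt{k_i}}\le\sqrt{\beta/\eta}\,\sum_{i\ge1}4\cdot2^{-i}=4\sqrt{\beta/\eta}.$$
Hence, with probability at least $1-\delta$, replacing each evaluation at $Z_t$ by $P_t$ increases $S_{n,n'}$ by at most $8b^{\alpha_j}$, for all pairs. Replacing $P_t$ by $P_{T+1}$ adds at most $\Delta$ for $i=1$ and at most $2\Delta$ for each other $i$. The resulting sum telescopes to $P_{T+1}g_j$. Finally, $|\ell_T-g_j|\le r_j+\beta\le b^{\alpha_j}$. Thus
$$\Gamma_{n,n'}\le S_{n,n'}+(2j-1)\Delta+9b^{\alpha_j},$$
and (2) gives the upper bound.

*Lower bound.* Since $\epsilon^*$ is nondecreasing in $\Delta$, we may assume that $\Delta\le b^{\alpha_{j-1}}/300$. Now let $\eta=b^{1/(2^j-1)}\le1/4$, so that $b/\eta=b^{2\alpha_{j-1}}$. For $1\le i\le j$, put
$$\rho_i=2^{i-3}\eta^{2^{i-1}-1},\qquad n_i=\lceil\rho_i/\beta\rceil.$$
Then $\rho_1=1/4$, $\rho_{i+1}\le\rho_i/2$, and $\rho_j\ge b^{\alpha_{j-1}}/4\ge b/2\ge\beta$. It follows that $\rho_i\le\beta n_i\le2\rho_i$ and $\beta\sum_in_i\le1$.

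Divide the last $\sum_in_i\le T$ time steps into consecutive blocks of lengths $n_1,\ldots,n_j$, in chronological order. On these blocks, $p_t=\beta$. Let $\lambda_0=0$ and $\lambda_i=16\Delta/(\beta n_i)$. This sequence is nondecreasing, and $\lambda_j\le64/300<1$. Set $x_t=\lambda_i$ and $\theta_t=\lambda_{i-1}$ on block $i$, and set both to zero before the first block.

For $t$ in block $i$, only indices in that block contribute to $e_t$, so $e_t\le16\Delta$. Also, $\mathbf p\cdot\mathbf x=16j\Delta$. Since $\rho_{i+1}/\rho_i^2=16\eta2^{-i}$,
$$\|\boldsymbol\theta\|_2^2=\sum_{i=1}^{j-1}n_{i+1}\lambda_i^2\le\frac{512\Delta^2}\beta\sum_{i=1}^{j-1}\frac{\rho_{i+1}}{\rho_i^2}\le8192\,m\,\frac{\Delta^2\eta}b\le\frac m9.$$
Lemma 3 with $c=\Delta$ now gives $d_t\le\Delta$ for all $t$ and excess error $(4j-2)\Delta$. ■

**Proof of Corollary 8** By Theorem 4, it suffices to estimate $\omega$.

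For the lower bound, let $\lambda=(\gamma m)^{1/3}\le1$ and set $x_t=\lambda$ for all $t$. Set $\theta_t=\lambda$ if $T+1-t\le\lambda/\gamma$, and $\theta_t=0$ otherwise. This pair is feasible, so $\omega\ge\lambda$. The pair $\mathbf x=\boldsymbol\theta=\sqrt m\,\mathbf p/(3\|\mathbf p\|_2)$ is also feasible, and it gives $\omega\ge\sqrt{\beta m/18}$.

For the upper bound, let $(\mathbf x,\boldsymbol\theta)$ be feasible and let $1\le k\le T$. Some $t>T-k$ has $\theta_t\le\sqrt{m/k}$. For every $A\subseteq[T-k]$, the constraint at that time gives
$$\sum_{s\in A}p_sx_s\le\sqrt{m/k}\,\sum_{s\in A}p_s+\gamma k.\tag{4}$$
Let $k$ be the largest power of two not exceeding $\min\{1/\beta,(m/\gamma^2)^{1/3}\}$. Apply (4) with $A=[T-k]$. Then apply it with each $k'\in\{k/2,k/4,\ldots,1\}$ in place of $k$, taking $A=\{T-2k'+1,\ldots,T-k'\}$. The remaining index $T$ contributes at most $\beta$. Summing,
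$$\mathbf p\cdot\mathbf x\le\sqrt{m/k}+3\beta\sqrt{mk}+2\gamma k+\beta=O\big((\gamma m)^{1/3}+\sqrt{\beta m}\big).\qquad■$$
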